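# EMERGENCE OF CONVOLUTION IN QUADRATIC NETWORKS TRAINED ON ONE-DIMENSIONAL NON-GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fully connected networks trained on translation-invariant, non-Gaussian data have been observed to develop localized receptive fields that tile the input and share one shape. Single-neuron analyses address localization but leave tiling and weight sharing unexplained. We prove all three for a quadratic network of any fixed width $k$ under population gradient flow. The inputs lie on a large ring of $d$ pixels and have short-range, nondegenerate fourth-order statistics with negative total cumulant. The teacher is a translation-invariant low-pass kernel with range of order $\sqrt d$. One coupling constant, with an explicit threshold, decides the outcome from almost every initialization. Below the threshold, the learned features are Fourier modes. Above it, their coverage of the input has $k$ equally spaced peaks with an explicit limiting shape. If $k$ also divides $d$, the learned network is exactly a convolution with one filter and stride $d/k$, up to a rotation of hidden units that preserves its function. At large coupling the filter approaches a localized hyperbolic secant. The proof shows that the network's feedback acts as the potential of a Schrödinger operator, in which only the $k$th spectral gap can be open at a stable point.

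## 1 INTRODUCTION

A convolutional layer applies one local filter at evenly spaced positions. This structure is usually built into the architecture. Can training produce it from the data alone? Ingrosso & Goldt (2022) found in simulations that it can, when the inputs are translation invariant and non-Gaussian. They and Lufkin et al. (2024) traced localization to higher-order input statistics by analyzing a single neuron. Tiling and weight sharing, however, are relations between neurons. Once features localize, they could cluster, take different shapes, or stop at uneven spacings. Ingrosso & Goldt name the interaction behind tiling as an open direction.

The theory of Anonymous (2026) suggests where this question can be answered. In a quadratic network, small weights first align with the leading eigenvectors of a fixed growth matrix. The network's own predictions then feed back through the input fourth moments and can reorganize those features. That work solves examples in which the teacher and the input moments share their axes, and leaves general fourth moments open. Translation-invariant data put the two effects in direct conflict. The teacher favors Fourier modes, which extend over the whole input, while the fourth cumulant acts locally.

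Here, we determine the outcome of this conflict for one-dimensional inputs with negative total fourth cumulant. Our results assume conditions (A1)–(A3) below, a fixed width $k$ and a large input dimension $d$.

- We show that an explicit threshold in one coupling constant separates Fourier features from an even tiling by $k$ peaks. This holds at every local minimum, and for population gradient flow from almost every initialization (Section 3.1).
- We show that above the threshold, when $k$ divides $d$, weight sharing is exact up to a rotation of hidden units. At large coupling we obtain the shape and width of the filter (Section 3.2).
- We identify the mechanism of tiling. Feedback creates a potential for the features, and stability allows this potential only one open spectral gap (Section 4).

## 2 Model and its coupling constant

Let the pixels be indexed by $a\in\mathbb Z_d$, and write $|a|$ for the distance to zero on the ring. The input is $x=F\xi$. Here $F$ is a real invertible circulant matrix, and $\xi$ has a shift-invariant law with mean zero, identity covariance and fourth cumulant $\kappa_{abce}$. The student and teacher are

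$$f_W(x)=x^\mathsf TMx-\operatorname{tr}(M\Sigma),\qquad f_\star(x)=x^\mathsf TM_\star x-\operatorname{tr}(M_\star\Sigma),$$

with $\Sigma=FF^\mathsf T$, $M=WW^\mathsf T$ and $W\in\mathbb R^{d\times k}$. All entries of $W$ are free. They follow gradient flow on $\mathcal L=\frac12\mathbb E[(f_W-f_\star)^2]$.

We consider a sequence of problems with $d\to\infty$. Positive constants $c,C$ do not depend on $d$.

**(A1) Short-range cumulant with negative total.**
$$\sum_{b,c,e}(1+|b|+|c|+|e|)^2\,|\kappa_{0bce}|\le C,\qquad \sum_{b,c,e}\kappa_{0bce}\to\kappa_0<0.$$

**(A2) Nondegeneracy.** $\operatorname{Var}(\xi^\mathsf TB\xi)\ge c\|B\|_F^2$ for every symmetric $B$.

**(A3) Low-pass teacher of range $\ell$.** The matrix $A=F^\mathsf TM_\star F$ is circulant, with eigenvalue $\alpha(2\pi\ell n/d)$ on Fourier mode $n$, $|n|\le d/2$. The fixed even profile satisfies $\alpha(p)=1-p^2+o(p^2)$ as $p\to0$, $\alpha(0)=1$, and $0\le\alpha(p)\le(1+cp^2)^{-1}$. The coupling has a limit,

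$$g=\lim_{d\to\infty}\frac{|\kappa_0|\,d}{2\ell^2}\in(0,\infty).\tag{1}$$

The Gaussian profile $\alpha(p)=e^{-p^2}$ is allowed. Independent, identically distributed pixels with any excess kurtosis $\kappa_0\in(-2,0)$, such as uniform pixels, satisfy (A1) and (A2). The assumptions also allow dependence that no linear filter removes.

We describe the student in whitened coordinates by $Y=F^\mathsf TW$ and $N=YY^\mathsf T$. Its *coverage* is the total squared weight at each position $s$ of the circle $\mathbb T=\mathbb R/\mathbb Z$,

$$\rho_W(s)=d\,N_{aa},\qquad a=\lfloor ds\rfloor .$$

Like the learned function, the coverage is unchanged by rotations of the hidden units.

## 3 Convolution from generic initialization

This section describes Theorem A.1, which is proved in the appendix.

### 3.1 A SHARP THRESHOLD FOR TILING

Define

$$g_k=0\quad(k\text{ even}),\qquad g_k=\frac{2\pi^2k}{1+\frac13+\dots+\frac1{2k-1}}\quad(k\text{ odd}).\tag{2}$$

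For $g<g_k$ and large $d$, gradient flow from almost every initialization learns exactly the $k$ lowest Fourier modes, and the coverage is flat. For $g>g_k$, the final coverage approaches, as $d\to\infty$, a translate of

$$\rho_{k,g}(s)=k-\frac{4\beta k}{g}+\frac{2\beta^2}{g}\sum_{j\in\mathbb Z}\operatorname{sech}^2\!\big(\beta(s-j/k)\big).\tag{3}$$

The number $\beta=\beta(k,g)>0$ is the unique root of a scalar equation (Theorem C.3). This profile has exactly $k$ peaks, with equal heights and equal spacings. The input law and the teacher affect it only through $g$.

### 3.2 WEIGHT SHARING IS EXACT

Let $g>g_k$, let $d$ be large and divisible by $k$, and let $\tau$ shift by $d/k$ pixels. From almost every initialization, the limiting network is

$$f_W(x)=\sum_{j=0}^{k-1}\big((\tau^jw)^\mathsf Tx\big)^2-\text{const}\tag{4}$$

for one filter $w$. Equation (4) has no error term. It is a strided convolution followed by squaring and pooling.

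The Fourier solution can also be written in this form, with a Dirichlet-type filter, but its coverage is flat. Above the threshold the coverage is no longer flat, and exact weight sharing nevertheless persists. When $g$ is large, the filter can be chosen so that

$$(F^\mathsf Tw)_a\approx\frac1{\sqrt{2b}}\operatorname{sech}\frac{|a-a_0|}{b},\qquad b=\frac{8\ell^2}{|\kappa_0|}.\tag{5}$$

In this regime the data set the width of the receptive field, and the number of neurons sets the stride.

### 3.3 EARLY FEATURES VERSUS FINAL FEATURES

Take $F=I$, odd $k$, $g>g_k$, and a large $d$ divisible by $k$. The initial growth matrix is circulant, and its $k$ leading eigenvectors are the lowest Fourier modes, separated from the rest by a gap (Lemma D.1). Theorem D.2 of Anonymous (2026) then shows that a generic student with vanishing initial scale first aligns with these modes while its output is still negligible. For almost every initialization, the same student ends at (4), with peaked coverage. The tiling is therefore created by reorganization, after the first features have formed.

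## 4 Feedback opens a single spectral gap

Near the top of its spectrum, the teacher acts like a second derivative. The fourth cumulant makes each position more attractive in proportion to its current coverage. As $d\to\infty$, the features at a stable point become orthonormal eigenfunctions of the potential that they create (Proposition D.3):

$$-\psi_j''-g\rho\,\psi_j=E_j\psi_j,\qquad \rho=\sum_{j<k}\psi_j^2.\tag{6}$$

Attraction localizes the features, while orthogonality keeps them apart.

A periodic Schrödinger operator has a sequence of spectral gaps, each containing a distinguished point $c_n$. We assign gap $n$ the cost

$$\omega_n=\frac2g-\sum_{j\ge k}\frac1{E_j-c_n}\quad(n\le k),\qquad \omega_n=\frac2g-\sum_{j<k}\frac1{c_n-E_j}\quad(n\ge k).\tag{7}$$

The two expressions agree at $n=k$. Stationarity forces every open gap to have zero cost, and stability forces every closed gap to have nonnegative cost (Lemma C.2). But the first sum increases with $n$ and the second decreases, so gap $k$ is strictly the cheapest. Every other gap must be closed. A potential whose only open gap is the $k$th has period $1/k$ and the shape in (3).

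This argument excludes all uneven arrangements at once. Its linearization shows that the tiling has no neutral deformation that breaks the period $1/k$ (Proposition C.4). That rigidity makes weight sharing exact at finite $d$.

## 5 Related work

**Learned receptive fields.** Ingrosso & Goldt (2022) observed convolutional structure in a classification task and linked it to the fourth cumulant in a single-neuron model. Lufkin et al. (2024) derived effective early dynamics for one ReLU neuron and identified negative excess kurtosis as a driver of localization. Both study many neurons by simulation. Harsh et al. (2020) studied related pattern formation in restricted Boltzmann machines. Our task and activation differ from theirs. In our setting we determine the joint arrangement of all $k$ features at convergence.

**Quadratic networks.** Martin et al. (2024) and Ben Arous et al. (2025) analyze training on Gaussian inputs, and Arjevani et al. (2026) study how the input law changes the landscape. We take the population loss and the picture of formation and reorganization from Anonymous (2026). In contrast to the solved examples there, our teacher and cumulant favor incompatible bases.

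**Crystallization in one dimension.** Equation (6) is the self-consistency equation of the Peierls–Fröhlich model. The one-gap form of its ground state is known from the finite-gap analysis of Belokolos (1980), and Brazovskii et al. (1982) solved discrete analogues. Kennedy & Lieb (1987) proved period doubling in a half-filled chain. Gontier et al. (2021) studied nonlinear Schrödinger equations for orthonormal functions, and Frank et al. (2020) showed that one-gap potentials optimize a periodic Lieb–Thirring inequality. Training may end at any stable point, so we need a classification of all of them on a finite ring, together with rigidity. Our tools are classical: products of solutions (McKean & Trubowitz, 1976), a generating function of the kind used for Neumann systems (Moser, 1981), and deformations of the discriminant (Marchenko & Ostrovskii, 1975). The step from one open gap to an elliptic potential is due to Hochstadt (1965).

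## 6 Conclusion

Under (A1)–(A3) and above an explicit threshold, feedback arranges the features of a quadratic network into an even tiling of a large ring. When the width divides the number of pixels, the result is an exact convolution. Our analysis is limited to one spatial dimension, fixed width and population gradient flow. It gives neither a convergence time nor an explicit bound on the required $d$. The quadratic activation also determines individual neurons only up to rotation. Within these limits, locality, tiling and weight sharing all follow from the input statistics and the loss.

## A MAIN THEOREM AND THE POPULATION FLOW

Call $W$ a *stable point* if $\nabla\mathcal L(W)=0$ and $\nabla^2\mathcal L(W)\succeq0$. Every local minimum is a stable point.

**Theorem A.1 (Emergence of convolution).** *Fix $k\ge1$ and assume (A1)–(A3). For every $d$, gradient flow converges to a stable point from Lebesgue-almost every initialization. Moreover:*

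1. *If $g<g_k$, then for all large $d$ and every stable point, $M$ is circulant and its range is spanned by the Fourier modes $|n|\le(k-1)/2$.*
2. *If $g>g_k$, then $\min_{s_0}\|\rho_W-\rho_{k,g}(\cdot-s_0)\|_\infty\to0$ as $d\to\infty$, uniformly over stable points.*
3. *If $g>g_k$, then for all large $d$ divisible by $k$, every stable point has the form $W=[w,\tau w,\dots,\tau^{k-1}w]\,O$, with $w\in\mathbb R^d$ and $O$ orthogonal.*
4. *For every $\theta>0$ there is $g^*(k,\theta)$ such that, if $g>g^*(k,\theta)$, then for all large $d$ divisible by $k$, the filter in part 3 and a center $a_0$ can be chosen so that the two sides of (5) are within Euclidean distance $\theta$.*

We prove the first assertion here and parts 1–4 in Appendix E.

Set $\mathcal K(B)_{ab}=\frac12\sum_{c,e}\kappa_{abce}B_{ce}$. Expanding the fourth moment and using (A2) gives, for symmetric $B$ and the Frobenius inner product,

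$$\langle B,B+\mathcal K(B)\rangle=\tfrac12\operatorname{Var}(\xi^\mathsf TB\xi)\ge c\|B\|_F^2.\tag{8}$$

The loss is this form at $B=A-N$. With the whitened growth matrix $H=A+\mathcal K(A)$,

$$\mathcal L=\text{const}-2\langle H,N\rangle+\langle N,N+\mathcal K(N)\rangle.\tag{9}$$

The loss is a coercive polynomial. Bounded gradient trajectories of an analytic function converge to critical points (Łojasiewicz, 1984), so every trajectory converges.

For a $C^1$ map with everywhere invertible Jacobian, the initial points that converge to fixed points having an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Apply this to the time-one map of the flow, whose Jacobian at a critical point is $e^{-\nabla^2\mathcal L}$. Almost every limit is therefore stable. Stability is unchanged by the invertible substitution $Y=F^\mathsf TW$.

## B CLASSICAL FACTS ON HILL'S EQUATION

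Let $V$ be smooth, real and 1-periodic, with mean $\bar V$. Let $L=-\partial_s^2+V$ have eigenvalues $E_0\le E_1\le\cdots$ on $\mathbb T$. The discriminant $\Delta(z)$ is the trace of the monodromy matrix of $Ly=zy$. A prime denotes $\partial_z$ on $\Delta$ and $\partial_s$ elsewhere. A dot denotes the derivative along a variation $\dot V=\eta$. Integrals without limits are over $\mathbb T$.

Facts (H1) and (H2) are standard (Magnus & Winkler, 1966; Eastham, 1973; McKean & Trubowitz, 1976).

**(H1) Gaps.** The function $\Delta$ is entire, and $\Delta'/(\Delta-2)=\sum_j(z-E_j)^{-1}$. The zeros of $\Delta^2-4$ are

$$E_0<e_1^-\le e_1^+<e_2^-\le e_2^+<\cdots,\qquad e_{2i}^-=E_{2i-1},\quad e_{2i}^+=E_{2i}.$$

Gap $n$ is *open* if $e_n^-<e_n^+$ and *closed* otherwise. The zeros of $\Delta'$ are simple. They consist of one point $c_n$ in each $[e_n^-,e_n^+]$, interior when the gap is open. At a closed gap the monodromy is $(-1)^nI$.

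**(H2) Products of solutions.** Products of solutions of $Ly=zy$ span the kernel of the skew-symmetric operator

$$\mathcal D_z=\partial_s^3-4(V-z)\partial_s-2V'.$$

Let $y_z(\cdot,s)$ be the solution with value zero and slope one at $s$, and set $m_z(s)=y_z(s+1,s)$. Then $m_z$ is periodic in $s$, entire in $z$, and satisfies $\mathcal D_zm_z=0$. It vanishes identically exactly at closed gaps. When $\Delta^2\ne4$, it spans the periodic kernel of $\mathcal D_z$. The diagonal $G_z$ of the kernel of $(L-z)^{-1}$ and the discriminant satisfy

$$G_z=\frac{m_z}{\Delta-2},\qquad \dot\Delta=\int\eta\,m_z,\qquad \Delta'=-\int m_z .$$

Thus $\Theta_z=-m_z/\Delta'(z)$ has mean one. Its poles are exactly the $c_n$ of the open gaps, and they are simple.

At a closed gap, variation of constants gives

$$\dot m_{c_n}(s)=(-1)^{n+1}\int_0^1\eta(t)\,y_{c_n}(t,s)^2\,dt,\tag{10}$$

with $z=c_n$ held fixed. Choose real solutions $y_1,y_2$ at $c_n$ that are orthonormal in $L^2(0,1)$, with Wronskian $\gamma=y_1y_2'-y_1'y_2\ne0$. Then $\gamma\,y_{c_n}(t,s)=y_1(s)y_2(t)-y_2(s)y_1(t)$. Taking $\eta=-1$ in (10) computes $\partial_zm_z$ and gives

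$$\Theta_{c_n}=\tfrac12(y_1^2+y_2^2).\tag{11}$$

**(H3) Cnoidal potentials** (Ince, 1940; Whitham, 1984). As the real constant $\lambda$ varies, the smooth nonconstant 1-periodic solutions of

$$V'''=6VV'-\lambda V'\tag{12}$$

are exactly the functions $\text{const}-U_{\beta,p}(s-s_0)$, where $\beta>0$, $p$ is a positive integer, and

$$U_{\beta,p}(s)=2\beta^2\sum_{j\in\mathbb Z}\operatorname{sech}^2\!\big(\beta(s-j/p)\big)=4\beta p+8\pi^2p^2\sum_{n\ge1}\frac{n\cos(2\pi nps)}{\sinh(\pi^2np/\beta)}.\tag{13}$$

They are rescaled Lamé potentials, with one maximum and one minimum in each period $1/p$. Only gap $p$ is open, and $e_p^+>\max V$.

Direct substitution shows that

$$1+\frac{V-\bar V}{2(z-c)}\tag{14}$$

lies in the kernel of $\mathcal D_z$ if and only if (12) holds with $\lambda=2\bar V+4c$. For a cnoidal potential, (14) therefore equals $\Theta_z$, with $c=c_p$.

## C STABLE STATES OF THE CONTINUUM PROBLEM

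A *stable state* is a real orthonormal family $\psi_0,\dots,\psi_{k-1}$ on $\mathbb T$ that solves (6) and, with $V=-g\rho$, satisfies

$$\sum_{j<k}\langle\phi_j,(L-E_j)\phi_j\rangle\ge2g\int\Big(\sum_{j<k}\phi_j\psi_j\Big)^2\tag{15}$$

for all real $\phi_j\in H^1(\mathbb T)$ orthogonal to every $\psi_i$. Such functions are smooth. Stable states exist for every $g>0$. Indeed, the energy $\sum_j\int(\psi_j')^2-\frac g2\int\rho^2$ is coercive on orthonormal families by the Gagliardo–Nirenberg inequality, so it has a minimizer. After a rotation, (6) and (15) are its first- and second-order conditions.

For any potential with $E_{k-1}<E_k$, let $\rho[V]$ be the diagonal of the projector $P$ onto the lowest $k$ eigenfunctions. Define the symmetric operator

$$\mathcal H\eta=\frac\eta g+\dot\rho=\frac\eta g-2\sum_{j<k}\psi_j\,(L-E_j)^{-1}(I-P)(\eta\psi_j).$$

**Lemma C.1 (Consequences of stability).** *A stable state occupies the lowest $k$ eigenvalues of $L$. It satisfies $E_{k-1}<E_k$ and $\mathcal H\succeq0$.*

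*Proof.* Let $\psi$ be a real unit eigenfunction orthogonal to the family, with eigenvalue $E$. Taking $\phi_j=\psi$ for one $j$ in (15) gives $E-E_j\ge2g\int\psi^2\psi_j^2>0$.

Next take $\phi_j=(L-E_j)^{-1}(I-P)(\eta\psi_j)$. The left side of (15) equals $q=\int\eta\sum_j\phi_j\psi_j\ge0$. By Cauchy–Schwarz, $q\ge2gq^2/\|\eta\|_2^2$. Hence $\langle\eta,\mathcal H\eta\rangle=\|\eta\|_2^2/g-2q\ge0$. □

Whenever $E_{k-1}<E_k$, fact (H1) gives $E_{k-1}<c_k<E_k$. It also gives $c_n\le E_{k-1}$ for $n<k$ and $c_n\ge E_k$ for $n>k$. Put

$$R(z)=\sum_{j<k}\frac1{z-E_j},\qquad S(z)=\sum_{j\ge k}\frac1{E_j-z}.$$

Since $R-S=\Delta'/(\Delta-2)$, we have $R(c_k)=S(c_k)$, so (7) is consistent. The function $S$ increases strictly below $E_k$, and $R$ decreases strictly above $E_{k-1}$. Therefore

$$\omega_n>\omega_k\qquad(n\ne k).\tag{16}$$

**Lemma C.2 (Cost of a gap).** *At a stable state, $\omega_n=0$ for every open gap and $\omega_n\ge0$ for every closed gap.*

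*Proof.* Let $\Gamma$ be a positively oriented circle that crosses the real axis below $E_0$ and between $E_{k-1}$ and $c_k$. For all nearby potentials, $\rho[V]=-\frac1{2\pi i}\oint_\Gamma G_w\,dw$. For $z\notin\Gamma$, define

$$\Phi_z=\frac2g-\frac1{2\pi i}\oint_\Gamma\frac{G_w}{w-z}\,dw,\qquad\omega(z)=\int\Phi_z .$$

Residues give $\omega=2/g-R$ outside $\Gamma$ and $\omega=2/g-S$ inside. In particular, $\omega(c_n)=\omega_n$.

Since $\mathcal D_zG_w=4(z-w)G_w'$, every nearby potential satisfies

$$\mathcal D_z\Phi_z=-4\big(V/g+\rho[V]\big)'.\tag{17}$$

At the stable state the right side vanishes. By (H2) and analytic continuation on each side of $\Gamma$,

$$\Phi_z=\omega(z)\,\Theta_z.\tag{18}$$

At an open gap $\Theta_z$ has a pole and $\Phi_z$ does not. Thus $\omega_n=0$.

Differentiating (17) in a smooth direction $\eta$ gives

$$\mathcal D_z\dot\Phi_z=4\eta\Phi_z'+2\eta'\Phi_z-4(\mathcal H\eta)'.\tag{19}$$

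At a closed gap, $f=(y_1+iy_2)^2$ is periodic and $\mathcal D_{c_n}f=0$. Multiply (19) at $z=c_n$ by $f$ and integrate by parts. From (11), $f'\Theta_{c_n}-f\Theta_{c_n}'=i\gamma f$, so

$$\int f'\,\mathcal H\eta=\frac12\int\eta\,(f'\Phi_{c_n}-f\Phi_{c_n}')=\frac{i\gamma\omega_n}2\int f\eta.\tag{20}$$

This extends linearly to complex $\eta$. Take $\eta=\bar f'$. Since $\int f\bar f'=-2i\gamma\int(y_1^2+y_2^2)=-4i\gamma$, Lemma C.1 gives

$$0\le\int f'\,\mathcal H\bar f'=2\gamma^2\omega_n.\qquad\square$$

**Theorem C.3 (Classification of stable states).** *Let $\sigma(\beta)$ be the value of $R(c_k)$ for the potential $-U_{\beta,k}$. If $g\le g_k$, every stable state has $\rho\equiv k$. If $g>g_k$, the equation $\sigma(\beta)=2/g$ has exactly one root, and every stable state has density (3) up to translation.*

*Proof.* Lemma C.2 gives $\omega_k\ge0$. By (16), $\omega_n>0$ for $n\ne k$, so all those gaps are closed. The only possible pole of $\Theta_z$ is $c=c_k$.

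As $z\to\infty$, we have $\Phi_z=2/g-\rho/z+O(z^{-2})$ and $\omega(z)=2/g-k/z+O(z^{-2})$. By (18),

$$\Theta_z=1+\frac{V-\bar V}{2z}+O(z^{-2}).$$

Liouville's theorem shows that $\Theta_z$ equals (14).

Suppose gap $k$ is closed. Then there is no pole, so $V$ is constant. The inequality $E_{k-1}<E_k$ forces $k$ to be odd, and

$$R(c_k)=\sum_{|n|\le(k-1)/2}\frac1{\pi^2(k^2-4n^2)}=\frac1{\pi^2k}\sum_{i=1}^k\frac1{2i-1}=\frac2{g_k}.\tag{21}$$

The condition $\omega_k\ge0$ then says $g\le g_k$.

Suppose gap $k$ is open. Then $V$ is a nonconstant solution of (12). By (H3), it equals $\text{const}-U_{\beta,k}(s-s_0)$. The constraint $\int\rho=k$ gives (3), and $\omega_k=0$ gives $\sigma(\beta)=2/g$.

It remains to show that $\sigma$ decreases strictly. Use the mean-zero family $V=4\beta k-U_{\beta,k}$, and let dots denote $\partial_\beta$. Every cosine coefficient in (13) increases with $\beta$, so $v=\frac12\int V\dot V>0$. By (H2) and (14),

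$$\dot\Delta=-\frac{v\,\Delta'}{z-c}.$$

Thus $\dot E_j=v/(E_j-c)$. For a double eigenvalue, which is a simple zero of $\Delta'$, this follows by differentiating the identity once in $z$.

Put $q_j=(E_j-c)^{-1}$, so that $\dot q_j=\dot c\,q_j^2-vq_j^3$. Differentiate both expressions $\sigma=R(c)=S(c)$, which is allowed termwise because $E_j$ grows quadratically:

$$\dot\sigma=-\dot c\sum_{j<k}q_j^2-v\sum_{j<k}|q_j|^3=\dot c\sum_{j\ge k}q_j^2-v\sum_{j\ge k}|q_j|^3.$$

The first expression is negative if $\dot c\ge0$, and the second if $\dot c\le0$. Hence $\dot\sigma<0$, and there is at most one root.

For odd $k$, the potential tends to zero as $\beta\to0$, so $\sigma(0+)=2/g_k$ by (21). An open gap therefore requires $g>g_k$ for either parity of $k$. The two cases thus correspond to $g\le g_k$ and $g>g_k$. In the second, the root exists because a stable state exists. □

**Proposition C.4 (Rigidity).** *At a stable state, let $\eta$ be real and continuous with $\mathcal H\eta=0$. If $g<g_k$, then $\eta=0$. If $g>g_k$ and $\sum_{j<k}\eta(s+j/k)\equiv0$, then $\eta=0$.*

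*Proof.* The equation $\mathcal H\eta=0$ makes $\eta$ smooth by elliptic regularity.

For $g<g_k$, all gaps are closed and all $\omega_n$ are positive. Equation (20) makes $\eta$ orthogonal to every nonconstant Fourier mode. Since $\mathcal H1=1/g$, we get $\eta=0$.

For $g>g_k$, the hypothesis makes $\eta$ orthogonal to every function of period $1/k$, including $m_z$ and $\Theta_z$. Hence $\dot\Delta=0$, $\dot\omega=0$, and $\dot\Theta_z=-\dot m_z/\Delta'$.

For $n\ne k$, equation (20) gives $\int f\eta=0$. Together with $\int\eta\,\Theta_{c_n}=0$, this makes $\eta$ orthogonal to $y_1^2$, $y_1y_2$ and $y_2^2$. By (10), $\dot m_{c_n}=0$. The only possible singularity of $\dot\Theta_z$ is therefore a simple pole at $c=c_k$.

By (18) and (19), both $\dot\Phi_z/\omega(z)$ and $\dot\Theta_z$ are periodic mean-zero solutions $X$ of

$$\mathcal D_zX=4\eta\Theta_z'+2\eta'\Theta_z.\tag{22}$$

They agree for generic $z$ by (H2), and hence as meromorphic functions outside $\Gamma$. At infinity, $\dot\Phi_z=-\dot\rho/z+O(z^{-2})$ and $\dot\rho=-\eta/g$. Liouville's theorem gives $\dot\Theta_z=\eta/(2(z-c))$.

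Substituting this and (14) into (22) gives $\eta'''=6(V\eta)'-\lambda\eta'$, with $\lambda=2\bar V+4c$. Integrate once. Averaging over the $k$ shifts shows that the integration constant is zero, so

$$\eta''=(6V-\lambda)\eta.$$

By (12), $V'$ is a nonzero solution of period $1/k$. The monodromy over that period has determinant one and eigenvalue one, so it is unipotent. A vector fixed by its $k$th power is then fixed by the monodromy itself. Thus $\eta$ has period $1/k$ and equals its average over the shifts, which is zero. □

**Proposition C.5 (Large coupling).** *Center the density (3) at zero, and set $\varphi_\beta(s)=\sqrt{\beta/2}\sum_{i\in\mathbb Z}\operatorname{sech}(\beta(s-i))$. As $g\to\infty$ with $k$ fixed, the $k$ shifts of $\varphi_\beta$ by multiples of $1/k$ become orthonormal, $\|(I-P)\varphi_\beta\|_2\to0$, and $\beta/g\to1/4$.*

*Proof.* Since $\sigma$ is positive and decreasing, $\sigma(\beta)=2/g$ forces $\beta\to\infty$. Overlaps between distinct translates of the sech profile are then exponentially small. This gives the first claim.

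The function $\operatorname{sech}\beta s$ is an eigenfunction of $-\partial_s^2-2\beta^2\operatorname{sech}^2\beta s$ with eigenvalue $-\beta^2$. Hence $\|(-\partial_s^2-U_{\beta,k}+\beta^2)\varphi_\beta\|_2\to0$. By (H3), the operator $-\partial_s^2-U_{\beta,k}$ has $E_k\ge e_k^+>-\min U_{\beta,k}\to0$. The spectral theorem gives the second claim.

Consequently, $P$ differs by $o(1)$ in trace norm from the sum of the projectors onto the $k$ shifts. The mass of $\rho$ at distance at least $1/(4k)$ from all peaks therefore tends to zero. By (3), this mass is $\frac k2(1-4\beta/g)+o(1)$. □

## D THE CONTINUUM LIMIT OF STABLE POINTS

Put $\delta=\ell^2/d^2$, which has order $1/d$ by (1). Let $h(n)$ be the eigenvalue of the circulant matrix $H$ on mode $n$. Define $T_d=(h(0)I-H)/\delta$, with eigenvalues $t_d(n)$.

**Lemma D.1 (The growth matrix).** *The operator norm of $H$ is bounded, its row norms tend to zero, and $h(0)\to1$. For large $d$, $t_d(n)\ge c\min(n^2,d)$. For each fixed $n$, $t_d(n)\to4\pi^2n^2$.*

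*Proof.* By (A3), $|A_{ce}|\le d^{-1}\sum_n\alpha(2\pi\ell n/d)\le C/\ell$. By (A1), the eigenvalues of the symmetric circulant matrix $\mathcal K(A)$ are $O(1/\ell)$, and those at $n$ and $0$ differ by at most $Cn^2/(\ell d^2)$. Their contribution to $t_d(n)$ is at most $Cn^2/\ell^3\le C\ell^{-1}\min(n^2,d)$ in absolute value.

The remaining contribution is $(1-\alpha(2\pi n\sqrt\delta))/\delta$, which has the stated lower bound and limit. The squared row norm is $d^{-1}\sum_nh(n)^2=O(1/\ell)$. □

Identify vectors with step functions on $\mathbb T$, using the inner product $d^{-1}\sum_a$. Extend matrices and their inverses by zero on the orthogonal complement of the step functions. For a symmetric array $\nu$, viewed as a step function on $\mathbb T^2$, define the operator $\mathcal V_d[\nu]=\mathcal K(\nu)/(d\delta)$.

**Lemma D.2 (Local feedback).** *We have $\|\mathcal V_d[\nu]\|_{2\to2}\le C\|\nu\|_\infty$. If $\nu_d$ converges uniformly to a continuous $\nu$, then $\mathcal V_d[\nu_d]$ converges strongly to multiplication by $-g\,\nu(s,s)$.*

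*Proof.* By (A1), the absolute row and column sums are at most $C\|\nu\|_\infty$, which gives the bound. In

$$(\mathcal V_d[\nu_d]\phi)_a=\frac d{2\ell^2}\sum_{b,c,e}\kappa_{abce}(\nu_d)_{ce}\,\phi_b,$$

the terms with an index farther than $\sqrt d$ from $a$ have total weight $O(1/d)$. This gives uniform convergence for continuous $\phi$. The norm bound extends the convergence to $L^2$. □

**Proposition D.3 (Compactness).** *Take any sequence of stable points with $d\to\infty$, and set $\nu_d=dN$ and $L_d=T_d+\mathcal V_d[\nu_d]$. Along a subsequence there is a stable state, with operator $L$ and contour $\Gamma$, such that:*

1. *$N$ has rank $k$, its nonzero eigenvalues tend to one, and $\nu_d\to\sum_{j<k}\psi_j\otimes\psi_j$ uniformly;*
2. *$(L_d-z)^{-1}\to(L-z)^{-1}$ in the $L^2\to L^\infty$ norm, uniformly on $\Gamma$, and for large $d$*

$$N=-\frac1{2\pi i}\oint_\Gamma\big(h(0)-\delta z\big)(L_d-z)^{-1}\,dz.\tag{23}$$

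*Proof.* Let $J=H-\mathcal K(N)=h(0)I-\delta L_d$. Rotate the hidden units so that $Y^\mathsf TY=\operatorname{diag}(\mu_j)$. By (9), stationarity is

$$JY=Y\,Y^\mathsf TY.\tag{24}$$

For $Y^\mathsf TZ=0$ and $B=ZY^\mathsf T+YZ^\mathsf T$, the second-order term of $\mathcal L(Y+tZ)$ gives

$$2\operatorname{tr}(Z^\mathsf TZ\,Y^\mathsf TY)-2\operatorname{tr}(Z^\mathsf TJZ)+\langle B,\mathcal K(B)\rangle\ge0.\tag{25}$$

*Bounded weights.* Pairing (24) with $Y$ and using (8) gives $c\|N\|_F^2\le\langle H,N\rangle\le C\|N\|_F$. Hence $\|Y\|_F\le C$.

*No concentration on a pixel.* We claim that the rows satisfy $\max_a|Y_a|\to0$. Otherwise, after shifts, $|Y_0|\ge c$ along a subsequence. Index the pixels by integers around zero. Pass to a further subsequence on which each cumulant entry converges, each row $Y_a$ converges to some $X_a$, and $Y^\mathsf TY\to D$. Then $X\ne0$ is square summable on $\mathbb Z$, and $D\succeq X^\mathsf TX$.

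The rows of $HY$ tend to zero by Lemma D.1. Assumption (A1) controls the tails of the cubic term, so (24) becomes $XD+\mathcal K(XX^\mathsf T)X=0$, with the limiting cumulant. Pairing with $X$ gives

$$\langle XX^\mathsf T,\,XX^\mathsf T+\mathcal K(XX^\mathsf T)\rangle\le0.$$

Inequality (8) passes to the limit for finitely supported matrices. It extends to $XX^\mathsf T$ because (A1) makes $\mathcal K$ bounded in Frobenius norm. Thus $X=0$, a contradiction.

*All features are near the top of the spectrum.* Choose a real Euclidean unit vector $u$ in the span of the modes $|n|\le k$, orthogonal to the columns of $Y$. Then $\|u\|_\infty^2\le C/d$ and $u^\mathsf THu\ge h(0)-C\delta$. Let $Z$ have $u$ as column $j$ and zeros elsewhere. By (A1), both cumulant terms in (25) are bounded by $C\|u\|_\infty^2\|Y\|_F^2\le C\delta$. Therefore $\mu_j\ge h(0)-C\delta>0$.

Write column $j$ of $Y$ as $\sqrt{\mu_j/d}\,\psi_j^d$. The $\psi_j^d$ are orthonormal in $L^2(\mathbb T)$, and

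$$L_d\psi_j^d=E_j^d\psi_j^d,\qquad\mu_j=h(0)-\delta E_j^d,\qquad E_j^d\le C,\qquad\nu_d=\sum_j\mu_j\,\psi_j^d\otimes\psi_j^d.$$

*A uniform bound.* Put $\Lambda=1+\|\nu_d\|_\infty$. The absence of concentration gives $\Lambda=o(d)$. Since $T_d\succeq0$, Lemma D.2 gives $|E_j^d|\le C\Lambda$ and $\|(T_d+\Lambda)\psi_j^d\|_2\le C\Lambda$. By Cauchy–Schwarz in Fourier space,

$$\|\psi_j^d\|_\infty^2\le C\Lambda^2\sum_n\big(t_d(n)+\Lambda\big)^{-2}\le C\big(\Lambda^{1/2}+\Lambda^2/d\big).$$

Thus $\Lambda\le1+C\Lambda^{1/2}+o(\Lambda)$, so $\Lambda$ and the $E_j^d$ are bounded.

*Convergence.* Lemma D.1 gives $\sum_{|n|>m}(t_d(n)+1)^{-2}\le C(m^{-3}+d^{-1})$. Hence $Q_d=(T_d+1)^{-1}$ converges to $Q=(1-\partial_s^2)^{-1}$ in the $L^2\to L^\infty$ norm. The operator $Q$ maps $L^2$ compactly into continuous functions. From

$$\psi_j^d=Q_d\big(1+E_j^d-\mathcal V_d[\nu_d]\big)\psi_j^d,$$

we obtain a subsequence on which each $\psi_j^d$ converges uniformly to a continuous $\psi_j$ and each $E_j^d$ converges. Also $\mu_j\to1$. Lemma D.2 shows that the limit solves (6).

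*Stability.* Take the columns of $Z$ to be $\sqrt{\mu_j/d}\,\phi_j^d$, with $\phi_j^d$ orthogonal to all $\psi_i^d$. Dividing (25) by $2\delta$ gives

$$\sum_j\mu_j\big\langle\phi_j^d,\,(L_d-E_j^d)\phi_j^d+\mathcal V_d[dB]\,\psi_j^d\big\rangle\ge0,\qquad dB=\sum_j\mu_j(\phi_j^d\otimes\psi_j^d+\psi_j^d\otimes\phi_j^d).$$

Choose $\phi_j^d$ by sampling a fixed trigonometric polynomial and subtracting its components along the eigenvectors $\psi_i^d$. Every term converges by Lemmas D.1 and D.2. This proves (15) on a dense set, and hence in general. Part 1 follows.

*Resolvents.* Strong convergence and compactness of $Q$ give $\mathcal V_d[\nu_d]Q_d\to VQ$ in operator norm on $L^2$. The identity

$$(L_d-z)^{-1}=Q_d\big[I+(\mathcal V_d[\nu_d]-1-z)Q_d\big]^{-1}$$

then gives the stated convergence. For large $d$, the contour therefore encloses exactly $k$ eigenvalues of $L_d$. These are the $E_j^d$, which proves (23). □

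## E EXACT SYMMETRY AND THE SHARED FILTER

*Proof of Theorem A.1, parts 1–4.* If a claim failed, it would fail along a sequence of stable points with $d\to\infty$. It therefore suffices to prove each claim along the subsequence given by Proposition D.3. Part 2 follows at once from that proposition and Theorem C.3.

*Exact symmetry.* For part 3, let $\tau$ shift by $d/k$ pixels. For part 1, let it shift by one pixel. Put $\tilde\nu_d=\tau\nu_d\tau^\mathsf T$ and $\tilde L_d=\tau L_d\tau^\mathsf T=T_d+\mathcal V_d[\tilde\nu_d]$. By Theorem C.3, $\nu_d$ and $\tilde\nu_d$ have the same limit. The two resolvents then also have the same limit.

Suppose $\nu_d\ne\tilde\nu_d$ infinitely often, and set $\Xi_d=(\nu_d-\tilde\nu_d)/\|\nu_d-\tilde\nu_d\|_\infty$. The array $\nu_d$ is the integral kernel of $N$. By (23) and the resolvent identity, $\Xi_d$ is the kernel of

$$\frac1{2\pi i}\oint_\Gamma\big(h(0)-\delta z\big)(L_d-z)^{-1}\,\mathcal V_d[\Xi_d]\,(\tilde L_d-z)^{-1}\,dz.$$

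The middle operator is uniformly bounded on $L^2$, and the resolvent kernels are symmetric. Replacing both resolvents by $(L-z)^{-1}$ thus changes this kernel by $o(1)$ uniformly. The resulting kernels are equicontinuous, because the rows of $(L-z)^{-1}$ depend continuously on position in $L^2$.

Along a subsequence, $\Xi_d$ therefore converges uniformly to a continuous $\Xi$ with $\|\Xi\|_\infty=1$. Put $\eta(s)=-g\,\Xi(s,s)$. By Lemma D.2, $\Xi$ is the kernel of

$$\frac1{2\pi i}\oint_\Gamma(L-z)^{-1}\eta\,(L-z)^{-1}\,dz=\dot P.$$

Hence $\eta\ne0$. Taking the diagonal gives $-\eta/g=\dot\rho$, that is, $\mathcal H\eta=0$.

In part 3, the sum $\sum_{j<k}\tau^j\Xi_d\tau^{-j}$ telescopes to zero, so $\sum_{j<k}\eta(s+j/k)\equiv0$. In both cases Proposition C.4 gives $\eta=0$, a contradiction. Thus $N$ commutes with $\tau$ for all large $d$.

*Fourier features.* In part 1, $N$ is circulant, and its kernel converges to the projector onto the modes $|n|\le(k-1)/2$. Since it has rank $k$, these modes span its range. The same holds for $M=F^{-\mathsf T}NF^{-1}$.

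*One filter.* In part 3, decompose into the eigenspaces of $\tau$, indexed by $\zeta$ with $\zeta^k=1$. Floquet theory for the period $1/k$ says that the lowest eigenvalue of $L$ in any sector is at most the second eigenvalue in every sector. Since $E_{k-1}<E_k$, the range of $P$ contains exactly one dimension from each sector.

The projector $P_d$ onto the range of $N$ converges to $P$ in norm and commutes with $\tau$. For large $d$ it therefore has the same multiplicities. Choose Euclidean unit vectors $v_\zeta$ in these one-dimensional spaces, with $v_{\bar\zeta}=\overline{v_\zeta}$. They satisfy $Nv_\zeta=\mu_\zeta v_\zeta$. The real vector $u=\sum_\zeta\sqrt{\mu_\zeta/k}\,v_\zeta$ then obeys

$$\sum_{j<k}(\tau^ju)(\tau^ju)^\mathsf T=\sum_\zeta\mu_\zeta v_\zeta v_\zeta^*=N.$$

Set $w=F^{-\mathsf T}u$ and $\widehat W=[w,\tau w,\dots,\tau^{k-1}w]$. Since $F$ commutes with $\tau$, we have $\widehat W\widehat W^\mathsf T=WW^\mathsf T$. Hence $W=\widehat WO$ with $O$ orthogonal, which proves part 3.

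*The shape of the filter.* Let $s_0$ be a peak of the limiting density. Set $\chi_a=d^{-1/2}\varphi_\beta(a/d-s_0)$, with sector components $\chi_\zeta$. Let $o(1)$ now refer to $d\to\infty$ followed by $g\to\infty$. Proposition C.5 gives

$$\|\chi_\zeta\|^2=1/k+o(1),\qquad\|P_d\chi-\chi\|=o(1).$$

We may therefore choose $v_\zeta=P_d\chi_\zeta/\|P_d\chi_\zeta\|$. Since $\mu_\zeta\to1$, this gives $\|u-\chi\|=o(1)$. Finally, $\beta/g\to1/4$ and $b/d\to4/g$, so $\chi$ is within $o(1)$ of the right side of (5) with $a_0=\lfloor ds_0\rfloor$. After $d\to\infty$, all these errors depend only on $k$ and $g$. This proves part 4. □
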